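# A Short Proof of the Failure Criterion for the Interval-Passing Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—The interval-passing algorithm (IPA) estimates a nonnegative signal from nonnegative linear measurements. A theorem of Yakimenka and Rosnes states that it fails exactly when the support of the signal contains a nonempty *termatiko set*, and describes these sets in terms of the Tanner graph. We give a short, self-contained proof of both statements, for arbitrary nonnegative real matrices and signals. The proof uses a single monotone map $\Phi$ on sets of variable nodes. Stopping sets are the solutions of $T\subseteq\Phi(T)$, and termatiko sets turn out to be the solutions of $T\subseteq\Phi(\Phi(T))$. The same argument shows that the unrecovered positions form the largest termatiko set inside the support.

## I. Introduction

Compressed sensing [1], [2] asks how to reconstruct a sparse vector from few linear measurements. If the measurement matrix is sparse too, this can be attempted cheaply by passing messages on its Tanner graph. The interval-passing algorithm (IPA) is such a method for nonnegative signals. It is due to Chandar, Shah, and Wornell [3] for binary matrices. Ravanmehr *et al.* [4] extended it to nonnegative real matrices and showed that it fails whenever the support of the signal contains a nonempty stopping set.

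Yakimenka and Rosnes [5] found the exact obstructions, which they named termatiko sets. Their main result has two parts: a graph-theoretic description of these sets [5, Thm. 1], and the statement that the IPA fails if and only if the support contains a nonempty one [5, Prop. 1]. The result has since been used to design measurement matrices [7].

The only proof we know of is that of [5] and its journal version [6], and it uses three inductions on the messages. The first reduces the problem to binary data. The second, run on a pruned graph, maintains numerical estimates for the upper bounds and treats two kinds of measurement nodes separately. It shows that the graph condition is sufficient, and necessity takes a further message computation. The third compares two runs with nested supports [6, Lemma 1] and gives the "if" direction of the failure criterion. That criterion is stated without proof in [5], and its "only if" direction is not written out in the proof of [6, Thm. 3].

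In this note, we derive everything from one recursion for the set of incorrect positions (Lemma 1). The graph condition says that a set is stationary under the recursion, and the failure criterion describes where the recursion ends. No pruning, numerical estimates of the upper bounds, or comparison of runs is needed. The reduction to binary data becomes a by-product.

We remark that the ingredients have precedents. The proof of [5, Lemma 1] already tracks which bounds are exact and makes the substitution used below, but only in order to compare a real instance with a binary one. Density evolution for counter braids [8] is a probabilistic counterpart of our recursion, and two iterations are merged into one in that setting in [9]. Our last step is the standard argument that iterative erasure decoding ends at the largest stopping set among the erasures [10], a finite case of the Knaster–Tarski theorem [11]. What we add is the description $T\subseteq\Phi(\Phi(T))$ of termatiko sets, which makes that argument apply and from which the graph condition can be read off. No cited result is used in the proofs.

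## II. Notation and Background

This section fixes the setting and recalls the algorithm, mostly in the notation of [5].

### A. Measurements and the Tanner Graph

Let $A=(a_{cv})\in\mathbb R_{\ge0}^{m\times n}$, $\boldsymbol x\in\mathbb R_{\ge0}^n$, and $\boldsymbol y=A\boldsymbol x$. The support $\operatorname{supp}(\boldsymbol x)$ is the set of positions where $\boldsymbol x$ is nonzero. Inequalities and minima of vectors are taken coordinatewise.

The Tanner graph of $A$ has a set $V$ of *variable nodes* (the columns) and a set $C$ of *measurement nodes* (the rows), with $c$ adjacent to $v$ when $a_{cv}>0$. We write $\mathcal N(\cdot)$ for the neighborhood of a node or a set, and $\mathcal N_T(c)=\mathcal N(c)\cap T$. A set $T\subseteq V$ is a *stopping set* if $|\mathcal N_T(c)|\ge2$ for all $c\in\mathcal N(T)$. We denote by $B$ the binary matrix with the same Tanner graph as $A$, and by $\boldsymbol x_T$ the binary vector with support $T$.

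### B. Interval-Passing Algorithm

The IPA keeps a lower bound $\mu_v^{(\ell)}$ and an upper bound $M_v^{(\ell)}$ on each $x_v$. After the measurement-to-variable messages are eliminated, [5, Alg. 1] reads as follows. Put $\boldsymbol\mu^{(-1)}=\boldsymbol\mu^{(0)}=\boldsymbol 0$ and

$$
M_v^{(\ell)}=\min_{c\in\mathcal N(v)}\frac1{a_{cv}}\Big(y_c-\sum_{u\in\mathcal N(c)\setminus\{v\}}a_{cu}\,\mu_u^{(\ell-1)}\Big),\qquad \ell\ge0, \tag{1}
$$

$$
\mu_v^{(\ell)}=\max\Big\{0,\ \max_{c\in\mathcal N(v)}\frac1{a_{cv}}\Big(y_c-\sum_{u\in\mathcal N(c)\setminus\{v\}}a_{cu}\,M_u^{(\ell-1)}\Big)\Big\},\qquad \ell\ge1. \tag{2}
$$

The index $-1$ serves only to make the initialization $M_v^{(0)}=\min_{c\in\mathcal N(v)} y_c/a_{cv}$ a case of (1). The formulas presuppose that $A$ has no zero column. (Zero columns can be admitted by setting $\min\varnothing=+\infty$ and $\max\varnothing=-\infty$. The proofs are unaffected, since an isolated node occurs in no sum.)

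The algorithm halts at the first iteration $\ell\ge1$ that changes no bound, and returns $\operatorname{IPA}(\boldsymbol y,A)=\boldsymbol\mu^{(\ell)}$. The sequences (1) and (2) are constant from then on.

We call position $v$ *recovered* if $\mu_v^{(\ell)}=x_v$ for all large $\ell$, and say that the IPA *fails* if some position is not recovered. For a run that halts, $v$ is recovered exactly when the output is correct at $v$. The definition also covers runs that do not halt (see Section IV).

## III. Failing Sets of the Interval-Passing Algorithm

We derive the recursion in Section III-A. It yields the description of termatiko sets in Section III-B and the failure criterion in Section III-C.

### A. Support of the Error

For $U\subseteq V$, define

$$
\Phi(U)=\{v\in V:\ \text{every } c\in\mathcal N(v)\text{ has a neighbor in } U\setminus\{v\}\},
$$

and write $\Phi^2(U)=\Phi(\Phi(U))$. The map $\Phi$ depends only on the Tanner graph. It is *monotone*: $U\subseteq U'$ implies $\Phi(U)\subseteq\Phi(U')$.

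**Lemma 1.** *Let $X=\operatorname{supp}(\boldsymbol x)$ and $U_\ell=\{v\in V:\mu_v^{(\ell)}\ne x_v\}$. Then $\boldsymbol 0\le\boldsymbol\mu^{(\ell)}\le\boldsymbol x$ for all $\ell$, and*

$$
U_{-1}=U_0=X,\qquad U_\ell=X\cap\Phi^2(U_{\ell-2})\quad\text{for }\ell\ge1. \tag{3}
$$

*Proof:* For a vector $\boldsymbol d$, put

$$
F(\boldsymbol d)_v=\min_{c\in\mathcal N(v)}\frac1{a_{cv}}\sum_{u\in\mathcal N(c)\setminus\{v\}}a_{cu}d_u .
$$

If $\boldsymbol d\ge\boldsymbol 0$, then $F(\boldsymbol d)\ge\boldsymbol 0$, and $F(\boldsymbol d)_v>0$ exactly when each of the sums has a positive term. In other words, $\operatorname{supp}F(\boldsymbol d)=\Phi(\operatorname{supp}\boldsymbol d)$.

Substituting $y_c=\sum_{u\in\mathcal N(c)}a_{cu}x_u$ in (1) and (2) gives

$$
\boldsymbol M^{(\ell)}-\boldsymbol x=F\big(\boldsymbol x-\boldsymbol\mu^{(\ell-1)}\big),\qquad
\boldsymbol x-\boldsymbol\mu^{(\ell)}=\min\big\{\boldsymbol x,\,F\big(\boldsymbol M^{(\ell-1)}-\boldsymbol x\big)\big\}.
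$$

Hence the error $\boldsymbol e^{(\ell)}=\boldsymbol x-\boldsymbol\mu^{(\ell)}$ satisfies

$$
\boldsymbol e^{(-1)}=\boldsymbol e^{(0)}=\boldsymbol x,\qquad
\boldsymbol e^{(\ell)}=\min\big\{\boldsymbol x,\,F\big(F(\boldsymbol e^{(\ell-2)})\big)\big\}\quad\text{for }\ell\ge1. \tag{4}
$$

Since $F$ preserves nonnegativity, $\boldsymbol 0\le\boldsymbol e^{(\ell)}\le\boldsymbol x$ for all $\ell$. Taking supports in (4) gives (3). ∎

Only $X$ and the Tanner graph occur in (3). Thus the instances $(A,\boldsymbol x)$ and $(B,\boldsymbol x_X)$ have the same correct positions at every iteration, which gives [5, Lemma 1].

### B. Termatiko Sets

**Definition 1** ([5]). A set $T\subseteq V$ is a *termatiko set* if $\operatorname{IPA}(B\boldsymbol x_T,B)=\boldsymbol 0$.

The equivalence of (a) and (c) below is [5, Thm. 1].

**Theorem 1.** *For $T\subseteq V$, let $N=\mathcal N(T)$ and*

$$
S=\{v\in V\setminus T:\mathcal N(v)\subseteq N\},\qquad
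R=\{v\in T:|\mathcal N_T(c')|\ge2\text{ for all }c'\in\mathcal N(v)\}.
$$

*The following are equivalent:*

*(a) $T$ is a termatiko set;*

*(b) $T\subseteq\Phi^2(T)$;*

*(c) every $c\in N$ has a neighbor in $S$ or at least two neighbors in $R$.*

*Proof:* (a)⇔(b). Apply Lemma 1 to $B$ and $\boldsymbol x_T$. If (a) holds, then $U_\ell=T$ for all large $\ell$, and (3) gives (b). If (b) holds, then (3) gives $U_\ell=T$ for all $\ell$. Now $\boldsymbol\mu^{(\ell)}$ lies between $\boldsymbol 0$ and $\boldsymbol x_T$, differs from $1$ on $T$, and has integer entries because the data are binary. So $\boldsymbol\mu^{(\ell)}=\boldsymbol 0$ for all $\ell$. By (1) the upper bounds are constant too, and the IPA returns $\boldsymbol 0$.

(b)⇔(c). Reading the definition of $\Phi(T)$ for $v\notin T$ and for $v\in T$ gives $\Phi(T)=S\cup R$. Hence (b) says that each $c\in N$ has the following property:

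$$
\text{for every } v\in\mathcal N_T(c),\text{ the node } c\text{ has a neighbor in }S\cup R\text{ other than }v. \tag{5}
$$

One neighbor in $S$ ensures (5), as $S\cap T=\varnothing$, and so do two neighbors in $R$. Conversely, let $c\in N$ satisfy (5) and have no neighbor in $S$. Applying (5) to any $v\in\mathcal N_T(c)$ gives a neighbor $r\in R$, and applying it to $v=r$ gives a second one. ∎

By definition, $T$ is a stopping set exactly when $T\subseteq\Phi(T)$. Two observations of [5] therefore follow from monotonicity. Every stopping set is a termatiko set, because $T\subseteq\Phi(T)\subseteq\Phi^2(T)$. And if $T$ is a termatiko set, then $T\cup S=T\cup\Phi(T)$ is a stopping set, because its image under $\Phi$ contains both $\Phi(T)$ and $\Phi^2(T)\supseteq T$.

### C. General Failing Sets

The last sentence of the next theorem is [5, Prop. 1].

**Theorem 2.** *Let $A\in\mathbb R_{\ge0}^{m\times n}$ and $\boldsymbol x\in\mathbb R^n_{\ge0}$. The positions not recovered by the IPA form a termatiko subset of $\operatorname{supp}(\boldsymbol x)$ that contains every other such subset. In particular, the IPA fails on $\boldsymbol x$ if and only if $\operatorname{supp}(\boldsymbol x)$ contains a nonempty termatiko set.*

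*Proof:* By (3), $U_{-1}\supseteq U_0\supseteq U_1$, and by monotonicity $U_{\ell-1}\supseteq U_\ell$ implies $U_{\ell+1}\supseteq U_{\ell+2}$. So the finite sets $U_\ell$ decrease and are eventually equal to a set $U$, the set of unrecovered positions. By (3), $U=X\cap\Phi^2(U)$. Thus $U$ is a termatiko subset of $X$ by Theorem 1.

Let $T\subseteq X$ be any termatiko set. It lies in $U_{-1}$ and $U_0$. If it lies in $U_{\ell-2}$, then

$$
T\subseteq X\cap\Phi^2(T)\subseteq X\cap\Phi^2(U_{\ell-2})=U_\ell .
$$

Hence $T\subseteq U$. ∎

This completes the proof of the main result of [5].

## IV. Examples and Termination

The remarks in this section are not needed for the proof.

Consider first the graph of [5, Fig. 4]. Its measurement nodes have neighborhoods $\{v_1,v_2,v_6\}$, $\{v_1,v_4,v_5\}$, $\{v_2,v_3,v_6\}$, and $\{v_3,v_4,v_5\}$, and the support is $X=\{v_3,v_4\}$. Here $\Phi(X)=\Phi(\{v_4\})=\{v_5\}$ and $\Phi(\{v_5\})=\{v_4\}$. So $U_\ell=\{v_4\}$ for all $\ell\ge1$, in agreement with the output $(0,0,1,0,0,0)$ reported there.

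If $A$ is binary, the IPA halts for every $\boldsymbol x\ge\boldsymbol 0$. Indeed, $F$ is order-preserving, so the errors in (4) are nonincreasing in $\ell$. Their entries are bounded, and are nonnegative integer combinations of the positive entries of $\boldsymbol x$, so they take finitely many values. The lower bounds are therefore eventually constant, and by (1) so are the upper bounds.

For real matrices the IPA need not halt. Take

$$
A=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad \boldsymbol x=(1,1).
$$

Then $F(t,t)=(t/2,t/2)$ for $t\ge0$, so $\boldsymbol e^{(2j)}=4^{-j}\boldsymbol x$. The support is a termatiko set, and the lower bounds converge to $\boldsymbol x$ without reaching it. Recovery in the failure criterion must therefore mean exact recovery after finitely many iterations, as in Section II-B, and cannot be replaced by convergence.

## V. Conclusion

Two iterations of the IPA replace the set $U$ of incorrect positions by $\operatorname{supp}(\boldsymbol x)\cap\Phi^2(U)$. This one fact gives the reduction to binary data, the graph-theoretic description of termatiko sets, and both directions of the failure criterion of Yakimenka and Rosnes. It also identifies the unrecovered positions as the largest termatiko set in the support.
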